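\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Sr}{\mathcal S_r}
\newcommand{\tO}{\widetilde O}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{PCA under Blind Contamination: Exact Limits of Ordering-Robustness and Efficiency in the Gaussian Spiked Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Huber's model, a fixed fraction of outliers leaves a bias in principal component analysis (PCA) that no sample size removes. We show that in high dimensions this bias requires outliers that know the signal. We study the rank-$r$ Gaussian spiked model with known distinct spikes and uniformly random eigenvectors, as $p\to\infty$ with $n=p^{a+o(1)}$, $a>1$. A known fraction $\varepsilon<1$ of the observations, at random positions, is replaced by outliers that are arbitrary but \emph{blind}, that is, independent of the eigenvectors and of the clean data. Such outliers can create decoy subspaces but cannot bias the true one. We determine exactly how many components must be kept for their span to contain the signal subspace. We also show that the minimax squared error of the best candidate is $(1+o(1))\mathcal R_k\,p/n$ for $2k<a<2k+2$, with explicit constants $\mathcal R_k\to\infty$. As $\varepsilon\downarrow0$, the efficiency of standard PCA is retained if $a<2$ and is necessarily lost if $a>2$. The number of components and the rate $p/n$ are unchanged when the outliers carry $p^b$ nats of information about the eigenvectors, $b<1$, whereas $O(p\log p)$ nats restore a bias. Our estimator takes exponential time.

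\noindent\textbf{Key words:} contamination; efficiency; list estimation; minimax risk; ordering-robustness; PCA.
\end{abstract}

\section{Introduction}

The standard theory of robust PCA is pessimistic. When a fraction $\varepsilon$ of the sample comes from an arbitrary distribution (Huber, 1964), the minimax squared error contains a term of order $\varepsilon^2$, however large the sample (Chen et al., 2018). Work on robust algorithms therefore aims to approach this floor (Jambulapati et al., 2020; Diakonikolas and Kane, 2023). Maleki et al.\ (2026) note that little is known in high dimensions about what natural restrictions on the outliers would gain.

Hung and Huang (2025) and Hung, Jou, Huang and Eguchi (2025) take a more optimistic view. They argue that when the dimension far exceeds the rank, an outlier may be treated as orthogonal to the signal subspace. It then disturbs the \emph{ordering} of the components and not their directions. Their $\phi$-PCA, which aggregates covariance matrices over a random partition, improves the ordering at no cost in efficiency. The general theory is for fixed dimension and a second-order expansion at one contaminating point. It leaves two questions about all estimators, not only $\phi$-PCA. Can the damage from a large fraction of arbitrary outliers be confined to the ordering? And can this be done without losing efficiency?

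We answer both questions in the spiked model. The reason to expect an outlier to be nearly orthogonal to the signal is that it was produced without reference to the signal, and we take this as our assumption. The signal subspace is random, and the outliers have no information, or limited information, about it. Their sizes, directions and mutual dependence are unrestricted.

This differs from earlier relaxations of Huber's model. The consistency results of d'Orsi et al.\ (2021) concern independent symmetric noise added to the entries of a low-rank matrix. Li et al.\ (2026), the closest work we know, show that finitely many mean shifts in independent random directions leave the principal eigenspace asymptotically unchanged. Arbitrary blind outliers do not have this property (Proposition~\ref{prop.phi}). List-decodable learning (Charikar et al., 2017) allows a majority of outliers, but its error does not vanish. The closest idea comes from coding theory. A jammer that does not know the message can be defeated by a short list, whose length is set by the jammer's ability to imitate codewords (Blinovsky et al., 1995; Hughes, 1997).

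The contributions, all for the model of Section~\ref{sec.model}, are the following.
\begin{itemize}
\item[(i)] For every $\varepsilon<1$, we find the exact number of components needed to capture the signal subspace, and we show that it is then captured at the parametric rate.
\item[(ii)] We find the exact minimax constant under blind contamination. It is a step function of $\log n/\log p$, and its first step, at $n=p^2$, is where robustness stops being free.
\item[(iii)] We show that the information needed to bias PCA is $p^{1+o(1)}$ nats.
\end{itemize}

Section~\ref{sec.model} sets up the model. Section~\ref{sec.main} states the main results and the estimator. Section~\ref{sec.insight} interprets them and compares with $\phi$-PCA, and Section~\ref{sec.conclusion} concludes. The proofs are in the Appendix.

\section{The Blind Contamination Framework}\label{sec.model}

Fix a rank $r$, spikes $\theta_1>\dots>\theta_r>0$, a fraction $\varepsilon\in(0,1)$ and an exponent $a>1$. These are known to the statistician. Put $\Theta=\operatorname{diag}(\theta_j)$ and $\alpha=1-\varepsilon$. All limits are taken as $p\to\infty$ with $\log n/\log p\to a$.

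A \emph{frame} is a $p\times r$ matrix with orthonormal columns. Let $V$ be a uniformly random frame, $\Sr$ its span, $P=VV^\top$ and $P^\perp=I-P$. Let $Z=(Z_1,\dots,Z_n)$ be any random sequence in $\R^p$. Given $(V,Z)$, the observations are independent, and
\[
X_i\sim N(0,I+V\Theta V^\top)\ \text{ with probability }\alpha,\qquad X_i=Z_i\ \text{ with probability }\varepsilon .
\]
The contamination is \emph{blind} if $Z$ is independent of $V$. More generally, $\mathcal A_b$ is the class of contaminations with mutual information $I(V;Z)\le p^b$. Blind contaminations belong to $\mathcal A_0$. An estimator returns a list of frames $\widehat U_1,\widehat U_2,\dots$, and its loss is
\[
D=\min_j\|P^\perp\widehat U_j\|_F^2 ,
\]
the sum of the squared sines of the principal angles for the best candidate.

Let $\gamma$ denote the standard Gaussian measure in any dimension. A clean observation has density $L(V^\top x)$ with respect to $\gamma$, where
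\[
L(t)=\kappa\exp\Big(\sum_{j=1}^r\frac{\theta_jt_j^2}{2(1+\theta_j)}\Big),\qquad \kappa=\prod_{j=1}^r(1+\theta_j)^{-1/2}=\min_tL(t).
\]
Put $w=\alpha L+\varepsilon$. The results are expressed through
\begin{equation}\label{constants}
\ell^*=1+\Big\lfloor\frac{\varepsilon}{\alpha(1-\kappa)}\Big\rfloor,\qquad
\mathcal I_{k,j}=\min_{\deg\pi\le2k}\E_\gamma\frac{(\alpha\,\partial_jL-\pi)^2}{w},\qquad
\mathcal R_k=\sum_{j=1}^r\frac1{\mathcal I_{k,j}},
\end{equation}
where $k\ge0$ is an integer and $\pi$ ranges over polynomials on $\R^r$. Each $\mathcal I_{k,j}$ is positive because $\partial_jL$ is not a polynomial.

\begin{rmk}
The randomness of $V$ can be moved to the outliers. Suppose $V$ is fixed and the joint law of $Z$ is invariant under rotations. Applying one uniform rotation to the whole sample then produces the blind model.
\end{rmk}

\section{The Limits of Ordering-Robustness and Efficiency}\label{sec.main}

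\subsection{The number of components}

\begin{thm}[Only the ordering is lost]\label{thm.list}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item For each $0\le b<1$, there is an estimator with at most $\ell^*$ frames such that $D=O_P(p/n)$, uniformly over $\mathcal A_b$.
\item There is a blind contamination under which every estimated orthogonal projection $\widehat P$ of fixed rank $q$ satisfies
\[
\E\|(I-\widehat P)V\|_F^2\ge r-q/\ell^*-o(1).
\]
\end{enumerate}
\end{thm}

Thus $q=r\ell^*$ components suffice to contain $\Sr$ asymptotically, and fewer do not. A single consistent estimate exists if and only if $\varepsilon<(1-\kappa)/(2-\kappa)$. For one spike with $\theta_1=3$, for example, the condition is $\varepsilon<1/3$. Beyond this level the outliers can build decoy subspaces, nearly orthogonal to $\Sr$, that no procedure can rank below it. The true subspace is still on the list, and it is still estimated at the parametric rate.

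\subsection{The exact efficiency}

\begin{thm}[Exact minimax constant]\label{thm.risk}
Let $k\ge0$ be an integer and $\eta\in(0,1)$.
\begin{enumerate}[label=(\roman*)]
\item If $0\le b<1$ and $(2k+1)(1-b)>a-1$, there is an estimator with at most $\ell^*$ frames such that
\[
\Pr\{D\le(1+\eta)\mathcal R_k\,p/n\}\to1\quad\text{uniformly over }\mathcal A_b .
\]
\item If $a>2k$, there is a blind contamination under which every estimator with a bounded number of frames satisfies
\[
\Pr\{D\le(1-\eta)\mathcal R_k\,p/n\}\to0 .
\]
\end{enumerate}
\end{thm}

For blind contamination the two parts match whenever $2k<a<2k+2$, so only the even integers $a$ are left out. Over $\mathcal A_b$ they match when $2k<a<2k+2-(2k+1)b$. On clean data, standard PCA has loss asymptotic to $\mathcal R_{\rm PCA}\,p/n$, where $\mathcal R_{\rm PCA}=\sum_j(1+\theta_j)/\theta_j^2$.

\begin{cor}[When robustness is free]\label{cor.free}
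The constants $\mathcal R_k$ are nondecreasing in $k$ and tend to infinity. Moreover, $\lim_{\varepsilon\downarrow0}\mathcal R_0=\mathcal R_{\rm PCA}<\lim_{\varepsilon\downarrow0}\mathcal R_1$. For $r=1$,
\[
\lim_{\varepsilon\downarrow0}\frac{\mathcal R_{\rm PCA}}{\mathcal R_1}=1-\frac{(1+2\theta_1)^{3/2}}{(1+\theta_1)^3}.
\]
\end{cor}

With $\theta_1=1$ and $2<a<4$, an arbitrarily small fixed fraction of blind outliers therefore limits every estimator to about $35\%$ efficiency.

\subsection{The estimator}

The procedure below attains the upper bounds. The Appendix specifies a constant $c_0>0$ and two estimating functions $\bar\psi^{(1)},\bar\psi^{(2)}:\R^r\to\R^r$. It also defines when a set of points is \emph{ordinary}. Roughly, the points can be listed so that each passes a test computed from its predecessors, a test that a clean observation would almost never fail.

\medskip\hrule\smallskip
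\centerline{\bf Clean, Screen and Refine}
\smallskip\hrule
\begin{enumerate}
\item Replace $X_i$ by $y_i=\sqrt p\,X_i/|X_i|$, using any fixed point of norm $\sqrt p$ if $X_i=0$.
\item \emph{Clean.} For an index set $S$, let $J(S)$ be the least number of deletions that make it ordinary. Repeat $n^2$ times: draw a subset $S$ of the remaining indices, possibly empty, with probability proportional to
\[
\wt(S)=n^{-4|S|}\exp\{J(S)\log^{3/2}p\},
\]
and delete it. The sums below run over the indices that remain.
\item \emph{Screen.} Put $G(\xi)=e^{|\xi|^2/2}n^{-1}\sum_i\cos(\xi^\top y_i)$ and $g_U(\xi)=\exp(-\xi^\top U\Theta U^\top\xi/2)$. A frame $U$ \emph{passes} if
\begin{equation}\label{test}
\sup_{|\xi|\le1}\big|G(\xi)-G((I-UU^\top)\xi)-\alpha\{g_U(\xi)-1\}\big|\le p^{-c_0}.
\end{equation}
From a fixed $1/p$-net of frames, choose a maximal family of passing frames with $\|U^\top U'\|_{\rm op}\le1/2$ for each pair. Keep at most $\ell^*$ of them.
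\item \emph{Refine.} For each kept frame, apply the update
\[
U\leftarrow(U+W)(I+W^\top W)^{-1/2},\qquad W=W(U)=\frac1n\sum_i(I-UU^\top)\,y_i\,\bar\psi(U^\top y_i)^\top,
\]
first $\lceil\log p\rceil$ times with $\bar\psi=\bar\psi^{(1)}$, and then once with $\bar\psi=\bar\psi^{(2)}$.
\end{enumerate}
\hrule\medskip

Step 4 is a fixed-point iteration of the kind used in independent and non-Gaussian component analysis (Hyv\"arinen, 1999; Blanchard et al., 2006). Because of Step 1, the upper bounds also hold for elliptical clean data with the same shape matrix and no atom at the origin.

\section{Insights into Blind Contamination}\label{sec.insight}

\subsection{Why there are steps, and why cleaning is delicate}

The following is a heuristic account. The moments of order $d$ have about $p^d$ coordinates. A blind adversary does not know which of them matter, so it must spread its perturbation over all of them, with variance about $p^{-d}$ each. Sampling noise has variance $1/n$. The moments of order $d$ thus become useless once $n\gg p^d$, and the polynomials in \eqref{constants} remove them from the score. By symmetry only even orders carry information.

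The main difficulty in the upper bound is that gross outliers must be removed, while a rule for removing them looks at the clean data. The outliers that survive such a rule may then depend on $V$. Step 2 avoids this. With probability tending to one, it deletes no clean point and acts on the outliers exactly as it would if the clean points were absent. It adapts the exponential mechanism (McSherry and Talwar, 2007) and the use of deletion distance in private estimation (Kasiviswanathan et al., 2013).

\subsection{How much the outliers must know}

Theorem~\ref{thm.list} tolerates $p^b$ nats for every $b<1$. This exponent cannot be raised.

\begin{thm}[Informed outliers]\label{thm.informed}
For every fixed $\ell$ there are a constant $c>0$ and a contamination with $I(V;Z)=O(p\log p)$ under which every estimator with at most $\ell$ frames has $\Pr(D\ge c)\ge1/(\ell+1)-o(1)$.
\end{thm}

\subsection{Comparison with $\phi$-PCA}

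Recall that $\phi$-PCA uses the eigenvectors of $\phi^{-1}\{m^{-1}\sum_{i=1}^m\phi(\widehat S_i)\}$, where the $\widehat S_i$ are the covariance matrices of $m$ equal random blocks. With $m$ fixed, blind outliers do more to it than reorder its components.

\begin{prop}\label{prop.phi}
Let $r=1$, let $p$ be even and $m$ fixed, and let $\phi$ be continuous and strictly monotone on $(0,\infty)$. There are a blind contamination and a constant $c>0$ such that, with probability tending to one, $V$ is at distance at least $c$ from the span of the leading $p/2$ eigenvectors of $\phi$-PCA.
\end{prop}

So the view that outliers harm only the ordering is correct as a statement about what can be achieved. Achieving it takes more than aggregating a fixed number of covariance matrices.

\section{Conclusions}\label{sec.conclusion}

In the Gaussian spiked model with polynomial sample size, blind outliers have two effects. They create at most $\ell^*-1$ decoys, and they raise the constant in the parametric rate to $\mathcal R_k$. Both effects are determined exactly, except for the constant at even integers $a$.

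The analysis assumes known $\varepsilon$ and $\Theta$, white noise, and $n/p$ growing polynomially. Steps 2 and 3 take exponential time, so the results describe statistical limits and do not give a practical method. We do not know whether these limits can be reached in polynomial time. The exact constant over $\mathcal A_b$, outside the range where the two parts of Theorem~\ref{thm.risk} match, is also open.

\section*{References}
\begin{description}\itemsep0pt
\item Atkinson, K. and Han, W. (2012). \emph{Spherical Harmonics and Approximations on the Unit Sphere}. Springer.
\item Beckner, W. (1992). Sobolev inequalities, the Poisson semigroup, and analysis on the sphere $S^n$. \emph{Proc. Natl. Acad. Sci. USA}, 89, 4816--4819.
\item Bierstone, E. and Milman, P. D. (1988). Semianalytic and subanalytic sets. \emph{Publ. Math. IH\'ES}, 67, 5--42.
\item Blanchard, G., Kawanabe, M., Sugiyama, M., Spokoiny, V. and M\"uller, K.-R. (2006). In search of non-Gaussian components of a high-dimensional distribution. \emph{J. Mach. Learn. Res.}, 7, 247--282.
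\item Blinovsky, V., Narayan, P. and Pinsker, M. (1995). Capacity of the arbitrarily varying channel under list decoding. \emph{Probl. Inf. Transm.}, 31, 99--113.
\item Charikar, M., Steinhardt, J. and Valiant, G. (2017). Learning from untrusted data. \emph{Proc. STOC}.
\item Chen, M., Gao, C. and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. \emph{Ann. Statist.}, 46, 1932--1960.
\item Diakonikolas, I. and Kane, D. M. (2023). \emph{Algorithmic High-Dimensional Robust Statistics}. Cambridge University Press.
\item d'Orsi, T., Liu, C.-H., Nasser, R., Novikov, G., Steurer, D. and Tiegel, S. (2021). Consistent estimation for PCA and sparse regression with oblivious outliers. arXiv:2111.02966.
\item Eldan, R. (2018). Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. \emph{Geom. Funct. Anal.}, 28, 1548--1596.
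\item Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1, 59--79.
\item Huber, P. J. (1964). Robust estimation of a location parameter. \emph{Ann. Math. Statist.}, 35, 73--101.
\item Hughes, B. L. (1997). The smallest list for the arbitrarily varying channel. \emph{IEEE Trans. Inform. Theory}, 43, 803--815.
\item Hung, H. and Huang, S. Y. (2025). On the efficiency-loss free ordering-robustness of product-PCA. arXiv preprint.
\item Hung, H., Jou, Z. Y., Huang, S. Y. and Eguchi, S. (2025). The $\phi$-PCA framework: a unified and efficiency-preserving approach with robust variants. arXiv:2510.13159.
\item Hyv\"arinen, A. (1999). Fast and robust fixed-point algorithms for independent component analysis. \emph{IEEE Trans. Neural Netw.}, 10, 626--634.
\item Jambulapati, A., Li, J. and Tian, K. (2020). Robust sub-Gaussian principal component analysis and width-independent Schatten packing. \emph{Proc. NeurIPS}.
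\item Kasiviswanathan, S. P., Nissim, K., Raskhodnikova, S. and Smith, A. (2013). Analyzing graphs with node differential privacy. \emph{Proc. TCC}.
\item Li, M., Li, Z. and Yao, J. (2026). Mean-shift PCA by knockoff mean. arXiv:2605.25460.
\item Lukacs, E. (1970). \emph{Characteristic Functions}, 2nd edition. Griffin.
\item Maleki, A., Sen, S., Balakrishnan, S., et al. (2026). High-dimensional statistics: reflections on progress and open problems. arXiv:2605.05076.
\item McSherry, F. and Talwar, K. (2007). Mechanism design via differential privacy. \emph{Proc. FOCS}.
\item Meckes, E. S. (2019). \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press.
\item Trevisan, L., Tulsiani, M. and Vadhan, S. (2009). Regularity, boosting, and efficiently simulating every high-entropy distribution. \emph{Proc. CCC}.
\end{description}

\appendix
\section{Proofs of the Upper Bounds}

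\subsection{Conventions and standard facts}

Write $\lambda=\log p$ and $\rho=\sqrt{p/n}$. The notation $\tO$ hides a fixed power of $\lambda$, and \emph{negligible} means $O(p^{-C})$ for every $C$. Positive constants $c,C$ may change from line to line and never depend on the contamination. Unmarked norms of matrices and tensors are Frobenius norms. $\E_U$ averages over a uniform frame.

Under the hypothesis of Theorem~\ref{thm.risk}(i), fix $b'\in(b,1)$ with $(2k+1)(1-b')>a-1$. Put $B=p^{b'}$ and $c_0=\min(1-b',a-1)/5$. Then
\begin{equation}\label{slack}
(B/p)^{(2k+1)/2}\le p^{-c}\rho,\qquad n\le p^{2k+2-c}.
\end{equation}
Let $\sigma$ be the uniform law on the sphere $\mathbb S$ of radius $\sqrt p$. Let $\bar P_V$ be the law of a normalized clean observation. We use the following facts.

\begin{enumerate}[label=(F\arabic*)]
\item Let $\mathcal H_d\subset L^2(\sigma)$ be the spherical harmonics of degree $d$, with orthonormal basis $Y_{d,i}$ and dimension $N_d\asymp p^d$. Let $H_{d,p}$ be the orthonormal polynomials for the law of $u^\top y$, where $|u|=1$ and $y\sim\sigma$. Then
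\[
H_{d,p}(u^\top y)=N_d^{-1/2}\sum_iY_{d,i}(\sqrt p\,u)Y_{d,i}(y).
\]
The coefficients of $H_{d,p}$ are within $O(1/p)$ of those of the orthonormal Hermite polynomial $H_d$. If $h$ is a homogeneous harmonic polynomial of degree $d$ and $u$ is a uniform unit vector, then $\E|\nabla h(u)|^2=d(2d+p-2)\E h(u)^2$. See Atkinson and Han (2012).
\item A polynomial $f$ of degree at most $d$ on a sphere satisfies $\|f\|_s\le(s-1)^{d/2}\|f\|_2$ for $s\ge2$ (Beckner, 1992). By Minkowski's inequality this extends to vector-valued $f$. Hence $|f|\le e\,s^{d/2}\|f\|_2$ outside a set of probability $e^{-s}$.
\item A $\Lambda$-Lipschitz function of a uniform frame deviates from its mean by more than $t$ with probability at most $2e^{-cpt^2/\Lambda^2}$ (Meckes, 2019, Chapter 5). Also $\sigma(|u^\top y|>t)\le2e^{-t^2/2}$ for $|u|\le1$.
\item $\bar P_V(A)\le C\sigma(A)^c$ for all $V$ and $A$. This is H\"older's inequality, since $L\in L^s(\gamma)$ for some $s>1$.
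\item Let a set of frames be determined by $Z$ and by randomness independent of $(V,Z)$, and let it always have uniform measure $O(e^{-B})$. Under $\mathcal A_b$ it contains $V$ with probability $O(p^b/B)\to0$. This follows from ${\rm KL}(Q\|Q')\ge Q(A)\log\{1/Q'(A)\}-\log2$.
\item Let $\zeta_1,\dots,\zeta_n$ be i.i.d.\ centered vectors of dimension $O(p)$, with covariance of operator norm $O(1)$ and $\E|\zeta_1|^4=O(p^2)$. Then $|\sum_i\zeta_i|^2=n\E|\zeta_1|^2+o(np)$ in $L^2$. Indeed, the diagonal and off-diagonal terms have variances $O(np^2)$ and $O(n^2p)$.
\end{enumerate}

\subsection{The estimating functions}

Say that a polynomial map $\psi:\R^r\to\R^r$ has \emph{order} $k$ if
\begin{equation}\label{order}
\E_\gamma[\psi_j\pi]=0\ \text{ whenever }\deg\pi\le2k,\qquad \alpha\E_\gamma[\psi_j\partial_lL]=1\{j=l\}.
\end{equation}
Let $\pi_j$ be the minimizer in \eqref{constants}. It is unique, so it is odd in $t_j$ and even in the other variables. In particular $\deg\pi_j\le2k-1$, and $\pi_j=0$ if $k=0$.

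The functions $(\alpha\partial_jL-\pi_j)/(w\mathcal I_{k,j})$ satisfy \eqref{order}, by the normal equations and parity. Their squared norms in $L^2(w\gamma)$ sum to $\mathcal R_k$. Polynomials are dense in $L^2(w\gamma)$, and \eqref{order} consists of finitely many continuous linear equations. So polynomial solutions are dense among all solutions. We may therefore fix any $\psi^{(1)}$ of order $k+1$, and $\psi^{(2)}$ of order $k$ with
\begin{equation}\label{nearopt}
\E_\gamma[w|\psi^{(2)}|^2]\le(1+\eta/2)\mathcal R_k .
\end{equation}

The functions $H_{d-1}(\omega^\top t)$ with $|\omega|=1$ span the Hermite polynomials of degree $d-1$ on $\R^r$. So a map of order $k$ is a finite sum
\[
\psi(t)=\sum_sH_{d_s}'(\omega_s^\top t)\,c_s,\qquad d_s\ge2k+2,\quad|\omega_s|=1,\quad c_s\in\R^r.
\]
Define $\psi_p$ by replacing each $H_{d_s}$ with $H_{d_s,p}$. Put $\bar\psi(t)=\psi_p(t)\chi(t/\lambda^2)$, where $\chi$ is smooth, compactly supported and equal to one on the unit ball. Then $\bar\psi$ and its first two derivatives are $\tO(1)$. Put
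\[
\Psi_U(y)=(I-UU^\top)\,y\,\psi_p(U^\top y)^\top,
\]
and define $\bar\Psi_U$ in the same way from $\bar\psi$.

For $u'\perp u$, the function $(u'^\top y)H_{d,p}'(u^\top y)$ is the derivative of $H_{d,p}(u^\top y)$ as the unit vector $u$ moves in direction $u'$. It therefore lies in $\mathcal H_d$. So for each frame $U$, the entries of $\Psi_U$ lie in $\bigoplus_{d\ge2k+2}\mathcal H_d$.

Let $K(y,y')=\E_U\langle\Psi^{(2)}_U(y),\Psi^{(2)}_U(y')\rangle$. This is a positive semidefinite, rotation-invariant polynomial kernel, of degree at most $d_*$, say. Hence
\[
K(y,y')=\sum_{d\ge2k+2}\nu_d\sum_iY_{d,i}(y)Y_{d,i}(y'),\qquad\nu_d\ge0 .
\]
Its diagonal is a constant $K_0=\sum_d\nu_dN_d=(1+o(1))\,p\,\E_\gamma|\psi^{(2)}|^2$. Thus $\nu_d\le CK_0p^{-2k-2}$, and for any points $y_i\in\mathbb S$,
\begin{equation}\label{schur}
\Big\|\sum_iK(y_i,\cdot)\Big\|_{L^2(\sigma)}^2\le CK_0\,p^{-2k-2}\sum_{i,i'}K(y_i,y_{i'}).
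\end{equation}

\subsection{Cleaning}

Let $\mathcal F$ be the class of functions $y\mapsto l(y)\,l'(y)f(U^\top y)$ on $\mathbb S$, where:
\begin{itemize}\itemsep0pt
\item $U$ is any $p\times r$ matrix with $\|U\|_{\rm op}\le1$;
\item each of $l,l'$ is the constant $1$ or a linear form $u^\top y$ with $|u|\le1$;
\item $f$ is $\cos t_1$, or a component of $\bar\psi^{(1)}$ or $\bar\psi^{(2)}$, or a first partial derivative of such a component.
\end{itemize}
Clip the linear forms to $[-2\lambda^2,2\lambda^2]$, and put $\varphi(t)=(t^2-\lambda^4)_+$. Clipping changes a function by at most $\tO(1)\{\varphi(u^\top y)+\varphi(u'^\top y)\}$. The clipped functions are $\tO(1)$, and they have a $1/n$-net in the supremum norm whose cardinality has logarithm $\tO(p)$. Let $\mathcal F_0$ be this net, closed under negation and divided by a common factor $\tO(1)$ so that $|f|\le1$.

Given $y_1,\dots,y_{j-1}$, we impose three conditions on the next point $y_j$.
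\begin{enumerate}[label=(O\arabic*)]
\item Suppose probability measures $\mu_1,\dots,\mu_{j-1}$ have been defined. Let $\bar f_j$ be the average of $f\in\mathcal F_0$ with weights proportional to $\exp\{\rho\sum_{i<j}(f(y_i)-\int f\,d\mu_i)\}$. Let $t_j$ be the largest number with $\sigma(\bar f_j\ge t_j)\ge e^{-\lambda^2}$, and put $\mu_j=\sigma(\,\cdot\mid\bar f_j\ge t_j)$. We require $\bar f_j(y_j)\le t_j$.
\item Let $F_j=\sum_u\exp\{\frac14\sum_{i\le j}\varphi(u^\top y_i)\}$, where $u$ runs over a fixed $1/(np)$-net of the unit ball of cardinality $e^{O(p\lambda)}$. We require $F_j\le(1+1/n)F_{j-1}$.
\item With $f=\sum_{i<j}K(y_i,\cdot)$, we require $|f(y_j)|\le e\lambda^{d_*}\|f\|_{L^2(\sigma)}$.
\end{enumerate}
A set of indices is \emph{ordinary} if it can be ordered so that every point meets these conditions. The empty set is ordinary.

For any predecessors, each condition fails with $\sigma$-probability at most $e^{-\lambda^2}$. For (O1) this holds by definition, and for (O3) by (F2). For (O2), apply Markov's inequality to $F_j/F_{j-1}-1\ge0$, whose mean is at most $e^{-c\lambda^4}$ by (F3). So by (F4), for large $p$ and every $V$, a fresh clean point extends any given sequence with probability at least $1-\delta$, where $\delta=\exp(-\lambda^{3/2})$.

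\begin{lem}\label{lem.clean}
Let $Z^\circ$ be the set that remains when Step 2 is run on the outliers alone, with independent randomness. The actual run can be coupled with this one so that, with probability tending to one:
\begin{enumerate}[label=(\alph*)]
\item the actual run retains exactly $Z^\circ$ and all the clean points;
\item $Z^\circ$ is a disjoint union of ordinary sets $S_0,S_1,\dots$ with $|S_j|\le\tau^j|Z^\circ|$, where $\tau=4\lambda^{-3/2}\log n\to0$.
\end{enumerate}
\end{lem}

\begin{proof}
Condition on $V$, $Z$ and the positions of the outliers. Let $S$ be an index set and $i\notin S$ a clean index. Always $J(S\cup\{i\})\le J(S)+1$. Given the points in $S$, with probability at least $1-\delta$ the point $y_i$ extends a largest ordinary subset of $S$, and then $J(S\cup\{i\})\le J(S)$. Since $\wt(S)=n^{-4|S|}\delta^{-J(S)}$, the conditional mean of $\wt(S\cup\{i\})$ is at most $2n^{-4}\wt(S)$. For a set $S$ of outliers, summing over nonempty sets $T$ of clean indices gives
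\begin{equation}\label{gibbs}
\E\sum_{T\ne\emptyset}\wt(S\cup T)\le\{(1+2n^{-4})^n-1\}\wt(S)\le3n^{-3}\wt(S).
\end{equation}

Let $O_t$ be the set remaining after $t$ draws of the run on the outliers alone. It is independent of the clean points. Consider a draw from the union of $O_t$ and all clean indices. By \eqref{gibbs}, summed over $S\subset O_t$, it contains a clean index with expected probability at most $3n^{-3}$. Conditionally on containing none, it has exactly the law of a draw from $O_t$. So the two runs can be coupled to agree for all $n^2$ draws with probability at least $1-3/n$. This proves (a).

As long as some nonempty $S\subset O_t$ has $\wt(S)\ge1=\wt(\emptyset)$, the next draw is nonempty with probability at least $1/2$. There are at most $n$ nonempty draws. So with probability tending to one no such $S$ is left at the end. Then $J(S)\le\tau|S|$ for every $S\subset Z^\circ$. Removing a largest ordinary subset repeatedly gives (b).
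\end{proof}

The next lemma replaces $Z^\circ$ by a measure of bounded density. Part (a) is the boosting proof of the dense model theorem; see Trevisan et al.\ (2009).

\begin{lem}\label{lem.dense}
When Lemma~\ref{lem.clean}(b) holds, $Z^\circ$ determines a measure $\mu\le e^{\lambda^2}\sigma$ of mass $|Z^\circ|/n$ such that
\begin{enumerate}[label=(\alph*)]
\item $\sup_{f\in\mathcal F}|n^{-1}\sum_{z\in Z^\circ}f(z)-\int f\,d\mu|=\tO(\rho)$;
\item $\E_U\|n^{-1}\sum_{z\in Z^\circ}\Psi^{(2)}_U(z)\|^2\le(1+o(1))\,(|Z^\circ|/n)\,\rho^2\,\E_\gamma|\psi^{(2)}|^2$.
\end{enumerate}
With probability tending to one, (a) also holds for the clean points, with $\alpha\bar P_V$ in place of $\mu$.
\end{lem}

\begin{proof}
Consider one ordinary sequence, of length $m\le n$. By (O1), $\bar f_j(y_j)\le\int\bar f_j\,d\mu_j$. By Hoeffding's lemma, the sum of the unnormalized weights in (O1) then grows by a factor of at most $e^{2\rho^2}$ per step. Hence
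\[
\max_{f\in\mathcal F_0}\sum_{j\le m}\Big(f(y_j)-\int f\,d\mu_j\Big)\le\rho^{-1}\log|\mathcal F_0|+2\rho n=\tO(n\rho).
\]
By (O2), $F_m\le eF_0$, so $\sup_{|u|\le1}\sum_j\varphi(u^\top y_j)=\tO(p)$. This bounds the effect of clipping on the sample. Its effect under $\mu_j\le e^{\lambda^2}\sigma$ is negligible by (F3). There are $O(\log n)$ nonempty sets $S_j$. Taking $\mu$ to be $1/n$ times the sum of all their measures $\mu_j$ proves (a).

Put $Q_j=\sum_{i,i'\le j}K(y_i,y_{i'})$. If $Q_{j-1}\le2nK_0$, then (O3), \eqref{schur} and \eqref{slack} give
\[
Q_j-Q_{j-1}\le K_0\{1+\tO(\sqrt{n/p^{2k+2}})\}=(1+o(1))K_0 .
\]
By induction, $Q_m\le(1+o(1))mK_0$. Now $Q_m=\E_U\|\sum_j\Psi^{(2)}_U(y_j)\|^2$. The triangle inequality over the sets $S_j$, together with $\sum_j\tau^{j/2}\to1$, proves (b).

For the clean points, apply Hoeffding's inequality and a union bound to $\mathcal F_0$. Listed in index order, they satisfy (O2) with probability at least $1-n\delta$, which controls clipping as before. The effect of clipping under $\bar P_V$ is negligible by (F3) and (F4).
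\end{proof}

The measure $\mu$ depends only on $Z$ and on randomness independent of $(V,Z)$. So (F5) applies to sets of frames defined from $\mu$ and $Z^\circ$.

\subsection{A measure of bounded density seen from a random frame}

Let $\mu\le e^{\lambda^2}\sigma$ have mass at most one. By (F3), $\int|u^\top y|^sd\mu=\tO(1)$ for $|u|\le1$ and fixed $s$. Put $G_\mu(\xi)=e^{|\xi|^2/2}\int\cos(\xi^\top y)\,d\mu$, which is therefore $\tO(1)$-Lipschitz on the unit ball. Let $h_d$ be the homogeneous harmonic polynomial of degree $d$ that equals $\int H_{d,p}(u^\top y)\,d\mu$ at unit vectors $u$. Part (a) below is an elementary relative of the structure theorems of Eldan (2018).

\begin{lem}\label{lem.flat}
For fixed $d\ge2$, all derivatives of $h_d$ have norm $\tO(1)$ on the unit ball. Outside a set of frames $V$ of uniform measure $O(e^{-B})$:
\begin{enumerate}[label=(\alph*)]
\item $\sup_{|\xi|\le1}|G_\mu(\xi)-G_\mu(P^\perp\xi)|=\tO(p^{-1/4}+\sqrt{B/p})$;
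\item $\sup_{|\omega|\le1}\|\nabla^jh_d(V\omega)\|=\tO((B/p)^{(d-j)/2})$ for $j=1,2$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Multiply $y$ by an independent factor $(\chi^2_p/p)^{1/2}$. This turns $\mu$ into a measure $\tilde\mu\le e^{\lambda^2}\gamma$ and changes $G_\mu$ by $\tO(p^{-1/2})$ on the unit ball. For $\zeta\perp\xi$ put
\[
f_{\zeta,\xi}(x)=\cos((\xi+\zeta)^\top x)-e^{-|\zeta|^2/2}\cos(\xi^\top x).
\]
As long as possible, choose pairs $\zeta_j\perp\xi_j$ such that $\zeta_j$ is orthogonal to all earlier vectors and $|\int f_{\zeta_j,\xi_j}d\tilde\mu|>p^{-1/4}$.

Under $\gamma$, the variable $\zeta_j^\top x$ is independent of $\xi_j^\top x$ and the earlier projections. So the functions $f_{\zeta_j,\xi_j}$ are martingale differences bounded by $2$. Sum $m$ of them, with signs that make their integrals positive. Azuma's inequality gives
\[
mp^{-1/4}\le\tfrac12mp^{-1/4}+2m\,e^{\lambda^2}\exp(-mp^{-1/2}/32),
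\]
so $m=\tO(p^{1/2})$. The process thus stops with a span $\mathcal K$ of dimension $\tO(p^{1/2})$. For all $\zeta\perp\mathcal K$ and $\xi\perp\zeta$ we then have $|\int f_{\zeta,\xi}\,d\tilde\mu|\le p^{-1/4}$.

By (F3), the projection of $V$ on $\mathcal K$ has norm $\beta=\tO(p^{-1/4}+\sqrt{B/p})$, outside a set of measure $O(e^{-B})$. Given $|\xi|\le1$, let $\zeta'$ be the projection of $P\xi$ on $\mathcal K^\perp$. Let $\xi'$ be the projection of $P^\perp\xi$ orthogonal to $\zeta'$. These differ from $P\xi$ and $P^\perp\xi$ by $O(\beta)$. The bound on $f_{\zeta',\xi'}$ and the Lipschitz property give (a).

(b) For $Y\in\mathcal H_d$ of unit norm, H\"older's inequality and (F2) with $s=\lambda^2$ give $\int Y\,d\mu\le e\lambda^d$. By (F1), $\E h_d(u)^2=\tO(p^{-d})$ for a uniform unit vector $u$. Derivatives of harmonic polynomials are harmonic, so (F1) also gives $\E\|\nabla^jh_d(u)\|^2=\tO(p^{j-d})$ for $j\le d$. The case $j=d$ bounds the constant tensor $\nabla^dh_d$, which proves the first assertion of the lemma.

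Now (F2) with $s=B$ gives (b) at any fixed unit vector $\omega$. The map $\omega\mapsto\nabla^jh_d(V\omega)$ is a homogeneous polynomial in $r$ variables. It is therefore a combination, with bounded coefficients, of its values at finitely many fixed unit vectors.
\end{proof}

From now on we work on the event where Lemmas~\ref{lem.clean}--\ref{lem.flat} apply and the outlier fraction is $\varepsilon+o(1)$. By (F5) its probability tends to one uniformly over $\mathcal A_b$.

\subsection{Screening}

\begin{lem}\label{lem.screen}
For some $c_1>0$ and all large $p$, the maximal family in Step 3 has at most $\ell^*$ members. One of them is within $p^{-c_1}$ of a frame $V_0$ obtained from $V$ by changing the signs of columns.
\end{lem}

\begin{proof}
For a normalized clean point, $e^{|\xi|^2/2}\E\cos(\xi^\top y)=g_V(\xi)+O(p^{-1/2})$ on the unit ball. So Lemma~\ref{lem.dense} gives
\begin{equation}\label{Gsplit}
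\sup_{|\xi|\le1}|G-\alpha g_V-G_\mu|=\tO(\rho+p^{-1/2}).
\end{equation}
By Lemma~\ref{lem.flat}(a) and the choice of $c_0$, the left side of \eqref{test} is $o(p^{-c_0})$ at $V$. Since $G$ is $O(\sqrt p)$-Lipschitz, the net point nearest to $V$ passes.

\emph{Passing frames are nearly equal or nearly orthogonal.} Let $U,U'$ pass, and identify a subspace containing both with $\R^{2r}$. Write $\mathsf d_uf(\xi)=f(\xi+u)-f(\xi)$. By \eqref{test}, $G-\alpha g_U$ is nearly constant along the span of $U$, and likewise for $U'$. Taking both differences and eliminating $G$ shows that
\[
\Phi(U,U')=\int_{|s|,|s'|,|\xi|\le1/3}\{\mathsf d_{Us}\mathsf d_{U's'}(g_U-g_{U'})(\xi)\}^2\,ds\,ds'\,d\xi=O(p^{-2c_0}).
\]
The function $\Phi$ is real analytic on the compact manifold of pairs of frames in $\R^{2r}$, and it does not depend on $p$.

Suppose $\Phi(U,U')=0$, and put $A=U\Theta U^\top$ and $A'=U'\Theta U'^\top$. By analyticity, $\partial_u\partial_{u'}g_U=\partial_u\partial_{u'}g_{U'}$ everywhere, for all $u,u'$ in the spans of $U,U'$. The left side is
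\[
\{(u^\top A\xi)(u'^\top A\xi)-u^\top Au'\}\,g_U(\xi),
\]
and the right side is a polynomial times $g_{U'}$. If $A\ne A'$, the ratio $g_U/g_{U'}$ is not rational, so both polynomials vanish. Taking $u\ne0$ gives $Au'=0$, that is, $U^\top U'=0$. If $A=A'$, the frames agree up to signs, because the spikes are distinct.

The \L ojasiewicz inequality states that a real analytic function on a compact analytic manifold is bounded below in modulus by a constant times a power of the distance to its zero set (Bierstone and Milman, 1988, Theorem 6.4). Hence either $\|U^\top U'\|\le p^{-c}$, or $U$ and $U'$ agree within $p^{-c}$ up to signs. By maximality, one member of the family is within $p^{-c_1}$ of some $V_0$. The other members are orthogonal to $V$ and to each other up to $O(p^{-c})$.

\emph{Counting the others.} Suppose that along a subsequence there are $m$ others, $U_1,\dots,U_m$, and that the mass of $\mu$ tends to $\varepsilon'\le\varepsilon$. Take $\xi=\sum_jU_js_j$ with $\sum_j|s_j|^2\le1/2$. Apply \eqref{test} to $U_m,\dots,U_1$ in turn. Using \eqref{Gsplit} and the Lipschitz bound on $G_\mu$, we get
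\[
G_\mu(\xi)\to\varepsilon'+\alpha\sum_{j=1}^m(e^{-s_j^\top\Theta s_j/2}-1).
\]
Consider the symmetrized image of $\mu$ under $y\mapsto(U_j^\top y)_{j\le m}$. Near the origin, its characteristic function converges to that of the signed measure
\[
\Big\{\varepsilon'+\alpha\sum_{j=1}^m(L(t_j)-1)\Big\}\gamma(dt).
\]
The images are therefore tight. If the characteristic function of a positive measure agrees near the origin with an entire function, it agrees with it everywhere (Lukacs, 1970, Chapter 7, applied on each line). So the signed measure equals any limit point and is nonnegative. Its density at the origin gives $m\alpha(1-\kappa)\le\varepsilon$, so $m\le\ell^*-1$.
\end{proof}

\subsection{Refinement, and proofs of Theorems \ref{thm.risk}(i) and \ref{thm.list}(i)}

We may assume $c_1<(a-1)/2$. There are only $2^r$ choices of $V_0$, so probability bounds may be proved for each fixed choice. For either estimating function, write
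\[
W=\Delta_{\rm in}+\Delta_{\rm out}+m_{\rm in}+m_{\rm out},\qquad m_{\rm in}(U)=\alpha\int\bar\Psi_U\,d\bar P_V,\quad m_{\rm out}(U)=\int\bar\Psi_U\,d\mu .
\]
Here $\Delta_{\rm in}$ and $\Delta_{\rm out}$ are the deviations of the two empirical sums from these integrals.

\emph{Step 1: linearization.} Let $U$ be a frame with $\|U-V_0\|\le p^{-c_1/2}$, and put $E=P^\perp U$. Let $M=\nabla^2h_2$, a constant matrix with $\|M\|=\tO(1)$. We claim that
\begin{equation}\label{linear}
\|W(U)-W(V_0)+E\|\le p^{-c}(\|E\|+\rho)+C\|ME\|,
\end{equation}
where the last term is present only for $\psi^{(2)}$ when $k=0$.

Pair $y\bar\psi(U^\top y)^\top$, or a directional derivative of it in $U$, with a matrix of unit norm. The result is a sum of at most $r^2$ members of $\mathcal F$. By Lemma~\ref{lem.dense}, $\Delta_{\rm in}$ and $\Delta_{\rm out}$ therefore have size and Lipschitz constant $\tO(\rho)$ on $\{\|U\|_{\rm op}\le1\}$. Between $V_0$ and $U$ they change by at most $p^{-c}\rho$.

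Let $V'$ be the frame spanning $\Sr$ that is nearest to $U$. Then $U=V'+E+O(\|E\|^2)$ and $\|V'-V_0\|\le2p^{-c_1/2}$. The first two derivatives of $m_{\rm in}$ are $\tO(1)$. By symmetry, $m_{\rm in}$ vanishes at every frame spanning $\Sr$. Given $t=V'^\top y$, the vector $P^\perp y$ is isotropic in $\Sr^\perp$. So the derivative of $m_{\rm in}$ at $V'$ in direction $E$ is $-E\Gamma$, where
\[
\Gamma_{lj}=\alpha\,\E\Big[t_l\bar\psi_j(t)-\frac{p-|t|^2}{p-r}\,\partial_l\bar\psi_j(t)\Big].
\]
The vector $t$ is within $O(p^{-c})$ in mean square of an $N(0,I+\Theta)$ vector. Gaussian integration by parts and \eqref{order} give
\[
\Gamma_{lj}=\alpha\E_\gamma[\psi_j\partial_lL]+O(p^{-c})=1\{j=l\}+O(p^{-c}).
\]
Hence $\|m_{\rm in}(U)+E\|\le p^{-c}\|E\|$.

Finally, up to a negligible truncation error, every frame $U$ satisfies
\begin{equation}\label{mout}
m_{\rm out}(U)=(I-UU^\top)\sum_s\nabla h_{d_s}(U\omega_s)\,c_s^\top .
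\end{equation}
Expand each gradient around $V'\omega_s$. By Lemma~\ref{lem.flat}(b) and \eqref{slack}, the constant terms are at most $p^{-c}\rho$, and so is $\|m_{\rm out}(V_0)\|$. The linear terms are at most $p^{-c}\|E\|$ when $d_s\ge3$, and they equal $ME\omega_s$ when $d_s=2$. The remainders are $\tO(\|E\|^2)$. This proves \eqref{linear}. It also shows that $\|W(V_0)\|=\tO(\rho)$.

\emph{Step 2: iteration.} Since $U^\top W=0$, the update $U^+$ is a frame, and
\[
P^\perp U^+=(E+P^\perp W)\{I+O(\|W\|^2)\},\qquad\|U^+-U\|=O(\|W\|).
\]
With $\psi^{(1)}$, inequality \eqref{linear} gives $\|P^\perp U^+-W^{(1)}(V_0)\|\le p^{-c}(\|E\|+\rho)$. By induction, the total movement over $\lceil\lambda\rceil$ updates is $O(p^{-c_1})+\tO(\rho)$. So the iterates stay where \eqref{linear} applies, and they end with
\[
E=W^{(1)}(V_0)+O(p^{-c}\rho).
\]
The last update then produces $\widehat U$ with
\begin{equation}\label{final}
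P^\perp\widehat U=W^{(2)}(V_0)+O(p^{-c}\rho)+O(\|MW^{(1)}(V_0)\|).
\end{equation}

\emph{Step 3: the last term of \eqref{final} is $o_P(\rho)$.} The part from $m_{\rm out}(V_0)$ is $\tO(p^{-c}\rho)$. The clean part of $W^{(1)}(V_0)$ is an average of centered vectors that are isotropic in $\Sr^\perp$. Given $V$, $M$ and the outlier positions, its product with $M$ has mean square $O(\|M\|^2/n)=o(\rho^2)$.

It remains to treat $\Delta_{\rm out}$. By rotation equivariance, $\E_U\Psi_U(y)$ is linear in $y$. Its entries are orthogonal to $\mathcal H_1$, so it is zero. Thus $\E_U\Delta_{\rm out}(U)$ is negligible. By (F3), each unit linear functional of $\Delta_{\rm out}(U)$ has variance $\tO(\rho^2/p)$. So $\E_U\|M\Delta_{\rm out}(U)\|^2=\tO(\rho^2/p)$. By (F3) again, together with (F5), $\|M\Delta_{\rm out}(V_0)\|=\tO(\rho\sqrt{B/p})=o(\rho)$ with probability tending to one.

\emph{Step 4: the constant.} Write $\psi=\psi^{(2)}$, and split $W^{(2)}(V_0)=W_{\rm in}+W_{\rm out}$ into its clean and outlier parts. By (F6),
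\[
\|W_{\rm in}\|^2=\{\alpha\E_\gamma[L|\psi|^2]+o_P(1)\}\rho^2 .
\]
Given $V$, $Z^\circ$ and the outlier positions, $\langle W_{\rm in},W_{\rm out}\rangle$ has mean zero and variance $O(\|W_{\rm out}\|^2/n)$. So it is $o_P(\rho^2)$.

By \eqref{mout} and the proof of Lemma~\ref{lem.flat}, $\E_U\|m_{\rm out}(U)\|^2=\tO(p^{-2k-1})=o(\rho^2)$. Truncation is negligible under $\E_U$, so Lemma~\ref{lem.dense}(b) gives
\[
\E_U\|\Delta_{\rm out}(U)\|\le(1+o(1))\rho\,(\varepsilon\E_\gamma|\psi|^2)^{1/2}.
\]
By (F3) and (F5), $\|\Delta_{\rm out}(V_0)\|$ exceeds this by at most $\tO(\rho\sqrt{B/p})$, with probability tending to one. Since $m_{\rm out}(V_0)=o(\rho)$, we obtain
\[
\|W^{(2)}(V_0)\|^2\le\{\E_\gamma[w|\psi|^2]+o_P(1)\}\,p/n .
\]
With \eqref{nearopt} and \eqref{final}, this proves Theorem~\ref{thm.risk}(i). Taking $k$ large enough proves Theorem~\ref{thm.list}(i). \qed

\section{Proofs of the Remaining Results}

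\subsection{Proof of Theorem \ref{thm.list}(ii)}

Let $V_1=V,V_2,\dots,V_{\ell^*}$ be independent uniform frames. Draw the $Z_i$ independently from the density
\[
1+\frac\alpha\varepsilon\sum_{j=2}^{\ell^*}\{L(V_j^\top x)-1\}
\]
with respect to $\gamma$. It integrates to one, and it is nonnegative because $(\ell^*-1)\alpha(1-\kappa)\le\varepsilon$. This contamination is blind. The density of an observation is $1+\alpha\sum_{j=1}^{\ell^*}\{L(V_j^\top x)-1\}$, which is symmetric in all the frames. Hence
\[
\E\tr(\widehat PP)=\frac1{\ell^*}\E\tr\Big(\widehat P\sum_jV_jV_j^\top\Big)\le\frac q{\ell^*}\,\E\Big\|\sum_jV_jV_j^\top\Big\|_{\rm op}=\frac q{\ell^*}+o(1).\qed
\]

\subsection{Proof of Theorem \ref{thm.risk}(ii)}

We use a localized form of the van Trees argument (Gill and Levit, 1995). By a union bound, it suffices to treat one estimated frame. Let $\widehat P$ be its projection, so that $D=r-\tr(\widehat PP)$.

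\emph{The contamination.} Let $f_\beta$ be the combination, with coefficient vector $\beta$, of the $N\asymp p^{2k}$ orthonormal Hermite polynomials on $\R^p$ of degrees $1,\dots,2k$. Take $\beta\sim N(0,s^2I)$ independent of $V$, with $s^2=(nN)^{-1/2}$. Since $a>2k$, we have $Ns^2\to0$ and $ns^2\to\infty$. Draw the $Z_i$ independently from the density
\[
q_\beta=1+\tfrac14\sin(4f_\beta)-\tfrac14\E_\gamma\sin(4f_\beta)\in[\tfrac12,\tfrac32].
\]
If $k=0$, take $f_\beta=0$ and omit all terms involving $\beta$. Given $(V,\beta)$, the observations are i.i.d.\ with density $m(x)=\alpha L(V^\top x)+\varepsilon q_\beta(x)$.

\emph{An identity.} Put $D_0=(1-\eta/2)\mathcal R_kp/n$. Let $\Upsilon:[0,\infty)\to[0,1]$ be smooth, equal to one on $[0,(1-\eta)\mathcal R_kp/n]$ and zero beyond $D_0$, with $|t\Upsilon'(t)|\le C$. For the columns $v_j$ of $V$, define
\[
F_j=\Upsilon(D)\,P^\perp\widehat Pv_j,\qquad\text{so that}\qquad\sum_j|F_j|^2\le\Upsilon(D)^2D .
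\]
Given the other columns, $v_j$ is uniform on the unit sphere of a space of dimension $p-r+1$. The field $F_j$ is tangent to this sphere. On the unit sphere of $\R^d$, the tangential part of $v\mapsto Av$ has divergence $\tr A-d\,v^\top Av$. Also $\nabla_{v_j}D=-2P^\perp\widehat Pv_j$ and $v_j^\top\widehat Pv_j\ge1-D$. Hence
\[
-\operatorname{div}_{v_j}F_j=(1+o(1))\,p\,\Upsilon(D)+O(1).
\]

Define $\dot\beta$ by $\varepsilon f_{\dot\beta}(x)=\pi_j(V^\top x)F_j^\top x$. This is possible because the right side has mean zero and degree at most $2k$. The vector $\dot\beta$ depends on $V$ and the data but not on $\beta$. Integrate the joint density by parts along $F_j$ in $v_j$, and along $-\dot\beta$ in $\beta$. This gives
\begin{equation}\label{vt}
\E[F_j^\top S_j]=(1+o(1))\,p\,\E\Upsilon(D)+O(1),\qquad S_j=\sum_{i=1}^n\zeta_j(X_i)+T_j .
\end{equation}
Here, with $\partial_jL$ and $\pi_j$ evaluated at $V^\top x$,
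\begin{gather*}
\zeta_j(x)=\frac{\{\alpha\partial_jL-\pi_j\cos(4f_\beta)\}P^\perp x+b_j}{m(x)},\\
b_j=\E_\gamma[\pi_j\cos(4f_\beta)P^\perp x],\qquad T_j=\frac{\E_\gamma[f_\beta\pi_jP^\perp x]}{\varepsilon s^2}.
\end{gather*}

\emph{The size of $S_j$.} We have $\E|T_j|^2=O(p/s^2)=o(np)$, and $|b_j|=O(1)$ by Bessel's inequality. Given $(V,\beta)$, the vectors $\zeta_j(X_i)$ are centered. They meet the conditions of (F6), because $m\ge\alpha L+\varepsilon/2$ and $|\partial_jL|\le|t_j|L$.

Since $\E\|f_\beta\|^2_{L^2(\gamma)}=Ns^2\to0$, dominated convergence shows that $p^{-1}\E[|\zeta_j(X_1)|^2\mid V,\beta]\to\mathcal I_{k,j}$ in $L^1$. Therefore $|S_j|^2/(np)\to\mathcal I_{k,j}$ in $L^1$.

Divide \eqref{vt} by $\mathcal I_{k,j}$, sum over $j$, and apply the Cauchy--Schwarz inequality:
\begin{align*}
p\mathcal R_k\,\E\Upsilon(D)&\le\sqrt{D_0}\;\E\Big[\Upsilon(D)\Big(\sum_j|S_j|^2/\mathcal I_{k,j}^2\Big)^{1/2}\Big]+o(p)\\
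&=\sqrt{1-\eta/2}\;p\mathcal R_k\,\E\Upsilon(D)+o(p).
\end{align*}
So $\E\Upsilon(D)\to0$, which is the claim. \qed

\subsection{Proof of Corollary \ref{cor.free}}

Monotonicity is clear. Polynomials are dense in $L^2(\gamma/w)$, so $\mathcal I_{k,j}\to0$. By dominated convergence, the limits as $\varepsilon\downarrow0$ are obtained by setting $\alpha=1$ and $w=L$. Then $\mathcal I_{0,j}=\E_\gamma[(\partial_jL)^2/L]=\theta_j^2/(1+\theta_j)$.

For $k=1$, parity gives $\pi_j\propto t_j$. Since $\E_\gamma[t_j\partial_jL/L]=\theta_j/(1+\theta_j)$,
\[
\mathcal I_{1,j}=\frac{\theta_j^2}{1+\theta_j}-\frac{\theta_j^2}{(1+\theta_j)^2\,\E_\gamma[t_j^2/L]}<\mathcal I_{0,j}.
\]
For $r=1$, $\E_\gamma[t^2/L]=(1+\theta_1)^2(1+2\theta_1)^{-3/2}$. \qed

\subsection{Proof of Theorem \ref{thm.informed}}

This is the two-point construction of Chen et al.\ (2018), with several points and rounded side information. Take a uniform frame with $r+1$ columns. For $j=0,\dots,\ell$, form $V_j$ from its first $r$ columns by rotating the first toward the last through the angle $j\vartheta$. Let $V=V_J$ with $J$ uniform. Then $V$ is a uniform frame.

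Put $L_j(x)=L(V_j^\top x)$ and $\bar L=\max_jL_j$. For a small $\vartheta>0$ not depending on $p$, the number $\beta=\E_\gamma\bar L-1$ is at most $\varepsilon/\alpha$. Draw the outliers independently from the density $\{\alpha(\bar L-L_J)+\varepsilon-\alpha\beta\}/\varepsilon$. The observations then have density $\alpha\bar L+\varepsilon-\alpha\beta$, so they are independent of $J$. The spans of the $V_j$ are separated by a constant. A list of $\ell$ frames therefore misses at least one of them by a constant, and misses $V_J$ with probability at least $1/(\ell+1)$.

Finally, compute the outlier density from the nearest point of an $n^{-2}$-net of frames with $r+1$ columns. The density $L(V^\top x)$ is $O(1)$-Lipschitz in $V$ with respect to the $L^1(\gamma)$ norm. So the law of the sample changes by $o(1)$ in total variation. Now $Z$ depends on $V$ only through $J$ and the net point, which gives $I(V;Z)=O(p\log p)$. \qed

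\subsection{Proof of Proposition \ref{prop.phi}}

Let $\Pi$ be a fixed projection of rank $p/2$, and draw the $Z_i$ independently from $N(0,2\Pi)$. The observations are sub-Gaussian with covariance $\Sigma_*=\alpha I+2\varepsilon\Pi+\alpha\theta_1VV^\top$. Since $n/p\to\infty$, each $\widehat S_i$ is within $o_P(1)$ of $\Sigma_*$ in operator norm. By polynomial approximation of $\phi$ and $\phi^{-1}$, so is the aggregated matrix.

The plane spanned by $\Pi V$ and $(I-\Pi)V$ is invariant under $\Sigma_*$. In the corresponding orthonormal basis, $V$ converges to $\mathbf 1/\sqrt2$, and $\Sigma_*$ converges to
\[
\operatorname{diag}(\alpha+2\varepsilon,\alpha)+\tfrac12\alpha\theta_1\mathbf 1\mathbf 1^\top .
\]
The smaller eigenvalue of this limit is strictly below $\alpha+2\varepsilon$, and its eigenvector is not orthogonal to $\mathbf 1$. On the other hand, $\Sigma_*$ has $p/2$ eigenvalues that are at least $\alpha+2\varepsilon$. The leading $p/2$ eigenvectors of $\phi$-PCA therefore span a space asymptotically orthogonal to that eigenvector. This space stays a constant distance from $V$. \qed

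\end{document}
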